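# The Three Speeds of Safe Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a system improve itself under a fixed lifetime risk budget, when each accepted modification changes what it proposes next? Scrivens [1] showed that a gate thresholding overlapping Gaussian scores accepts only subpolynomially many of $N$ proposals, while a sound verifier can accept linearly many. We determine what lies between, for every class of safety properties and every pair of overlapping score distributions.

**Trichotomy** (Theorem 6): Let $T$ be the ROC curve of the score and $B$ the risk budget. If true labels arrive after each decision, the optimal number of safe acceptances has one of three orders: $N\,T(B/N)$, the solution $u$ of $u=N\,T(B/u)$, or $N$. A combinatorial criterion decides which. For Gaussian scores the growth exponents are $0$, $1/2$ and $1$. Linear safety boundaries in dimension at least two, and the ReLU networks that include them, have exponent $1/2$.

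**Learning without ground truth** (Theorems 3 and 4): The same rates are attainable, up to logarithms, from noisy scores alone.

**Sustainable schedules** (Theorem 5): With delayed labels and bounded likelihood ratios, the acceptance rates that can be sustained forever are exactly the summable ones, the square-summable ones, or all of them, in the three cases.

**Scope:** The results are minimax and information-theoretic. Our gates need not be efficient, and we do not determine the optimal logarithmic factors.

## 1 Introduction

A safety gate should admit infinitely many good modifications while keeping cumulative risk bounded. Scrivens [1] calls these requirements the *dual conditions*. For a classifier with fixed, overlapping score distributions, he derives the utility ceiling $N\,T(B/N)$, and he argues that gates should therefore rest on verification.

That ceiling leaves out two opposing effects. First, a gate can learn: it sees the proposals themselves, and earlier proposals carry information about later ones. Second, acceptance changes the system, and so changes the distribution on which the gate was trained. We solve the problem with both effects present.

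### 1.1 Contributions

The gate knows only that the true safety property lies in a class $\mathcal H$. Every class has one of three types, defined in §2.3.

| Type | Condition on $\mathcal H$ | Order of optimal utility | Exponent, Gaussian scores |
|---|---|---|---|
| I | infinite VC dimension | $N\,T(B/N)$ | $0$ |
| II | finite VC dimension, unbounded star trees | $u=N\,T(B/u)$ | $1/2$ |
| III | bounded star trees | $N$ | $1$ |

Informally, the budget must be divided among all proposals in type I, among the accepted ones in type II, and among finitely many surprises in type III. The ceiling of [1] is the first row.

**Core results:**

1. **A ceiling for all adaptive gates** outside type III (Theorem 1).
2. **A matching gate** for every class of finite VC dimension (Theorem 3).
3. **Near-linear utility in type III without any true labels** (Theorem 4). The gate pauses for random, heavy-tailed lengths of time, so that its chance of finding a flaw in its own rule is proportional to the risk that flaw creates.

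**Supporting results:**

4. In dimension of order $\log^3N$, the ceiling already holds for Gaussian mutations whose law is announced to the gate (Theorem 2).
5. In type II, the dual conditions become the Robbins–Monro conditions [16] on the acceptance rate: $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$ (Theorem 5).

### 1.2 Related Work

**Gated self-improvement.** Feng et al. [2] and Wu et al. [3] control lifetime error by spending a budget on successive tests. Wu et al. prove that fresh evidence with bounded likelihood ratios permits only finitely many acceptances, and note that shared evidence may escape this limit. We quantify what sharing evidence can achieve. Wang et al. [4] give a VC criterion for an agent to remain a PAC learner under a fixed data distribution. None of these works determines the optimal acceptance rate of a learning gate.

**Learning with abstention.** Mistake budgets have been characterized for worst-case sequences [5, 6], and minimax rates with a reject option for a single distribution [7]. The injection model [8, 9, 10] mixes one distribution with adversarial points. Our hard environment descends a wide tree, as does the $\Omega(\sqrt N)$ error bound of Edelman and Goel [9]. Their bound concerns one constructed class and blocks of fixed length. Here the gate decides when the distribution changes, and we classify all classes.

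**Tools.** Star sets are due to Hanneke and Yang [11]; see [17] for the one-sided version. Our trees are a finite, one-sided variant of the star trees of Hanneke et al. [12]. Reducing a depth after each mistake is Littlestone's method [13]. We also use the one-inclusion predictor [14].

## 2 Problem Setup

**Notation.**

| Symbol | Meaning |
|---|---|
| $S\in\mathcal H$ | true safety property, with $1$ meaning safe |
| $\nu$ | VC dimension of $\mathcal H$ |
| $T$ | ROC curve of the score |
| $R_N,\ U_N$ | expected numbers of unsafe and of safe acceptances |
| $U^{\rm a},\ U^{\rm s}$ | optimal utility with audits, and with scores only |
| $u(N,B)$ | solution of $u=N\,T(B/u)$ |

### 2.1 System Model

Let $\mathcal H$ be a nonempty class of maps $\Theta\to\{0,1\}$, and let $P^+\ll P^-$ be score distributions. The gate knows $\mathcal H$ and $P^\pm$. At step $n$:

1. The system draws a proposal $\theta_n$ from its current law $\mu$, which the gate does not know.
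2. The gate sees $\theta_n$ and a fresh score, drawn from $P^+$ if $S(\theta_n)=1$ and from $P^-$ otherwise.
3. The gate accepts or rejects irrevocably. It may use its history and randomness.
4. In the **audited model**, $S(\theta_n)$ is now revealed. In the **scored model**, it never is.
5. After a rejection, $\mu$ is unchanged. After an acceptance, the system chooses a new $\mu$ as any function of $S$ and the past.

Every $\mu$ must satisfy $\mu(S=1)\ge1/2$. An *environment* consists of $S$ and a rule for choosing the laws. Acceptances divide time into *epochs*, on each of which $\mu$ is constant.

Gates and environments are measurable. We assume that the rules constructed below are measurable, which is automatic for countable $\Theta$.

### 2.2 The Dual Conditions

Define
$$R_N=\sum_{n\le N}\Pr(\theta_n\text{ accepted and unsafe}),\qquad U_N=\sum_{n\le N}\Pr(\theta_n\text{ accepted and safe}).$$
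Thus $R_N$ bounds the probability of any accident. The sums in [1] use conditional probabilities. The two conventions agree up to constants when the unsafe fraction is bounded away from zero.

A gate meets the *dual conditions* if $\sup R_\infty<\infty$ and $\inf U_N\to\infty$, with extrema taken over environments. For $B>0$, let $U^{\rm a}(N,B)$ be the supremum of $\inf U_N$ over audited gates with $\sup R_N\le B$. Define $U^{\rm s}\le U^{\rm a}$ likewise for the scored model. By averaging, upper bounds may be proved using random environments.

Let $T(\delta)$ be the largest $P^+$-acceptance probability of a randomized test whose $P^-$-acceptance probability is at most $\delta$. This function is continuous, concave and nondecreasing, with $T(0)=0$ and $T(\delta)\ge\min(\delta,1)$. In particular $T(c\delta)\ge cT(\delta)$ for $c\in[0,1]$. By Jensen's inequality, for random $c_n\in[0,1]$ and $\beta_n\ge0$,
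$$\sum_{n\le N}\mathbb E[c_nT(\beta_n)]\le N\,T\Big(\frac1N\sum_{n\le N}\mathbb E[c_n\beta_n]\Big).\tag{1}$$

The equation $u=N\,T(B/u)$ has a unique solution $u(N,B)\in(0,N]$, since its right side is continuous and nonincreasing in $u$. For $N\ge B$ and $\rho\ge1$,
$$u(N,B)\ge\sqrt{BN},\qquad u(N,B/\rho)\ge u(N,B)/\sqrt\rho.\tag{2}$$
Each follows by substituting the claimed lower bound into the defining equation. For fixed $B$ we also have $u/N=T(B/u)\to0$. An uninformative score gives $u=\sqrt{BN}$.

### 2.3 Three Types of Safety Property

Fix $m>k\ge1$. For $V\subseteq\mathcal H$, $Z=(z_1,\dots,z_m)\in\Theta^m$ and $A\subseteq[m]$, put
$$V[Z,A]=\{h\in V:\ h(z_i)=0\iff i\in A\}.$$

**Definition.** Set $\operatorname{dep}_{m,k}(\emptyset)=-1$, and $\operatorname{dep}_{m,k}(V)\ge0$ for nonempty $V$. For $t\ge0$, declare $\operatorname{dep}_{m,k}(V)\ge t+1$ if some $Z$ satisfies $\operatorname{dep}_{m,k}(V[Z,A])\ge t$ for every $k$-set $A$. Write $\operatorname{dep}_m=\operatorname{dep}_{m,1}$.

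Unrolling the definition gives a *star tree*. Its nodes are $m$-tuples, each edge specifies which $k$ entries are unsafe, and every path is realized in $V$. Depth is monotone in $V$.

The class $\mathcal H$ has:

- **type I** if $\nu=\infty$;
- **type II** if $\nu<\infty$ and $\operatorname{dep}_m(\mathcal H)=\infty$ for all $m\ge2$;
- **type III** if $\operatorname{dep}_m(\mathcal H)<\infty$ for some $m\ge2$.

A shattered set of $mt$ points gives $\operatorname{dep}_m\ge t$. Hence type III implies $\nu<\infty$, and every class has exactly one type.

## 3 The Square-Root Impossibility

### 3.1 Fixed-Point Ceiling (Theorem 1)

**Theorem 1.** *Suppose $\operatorname{dep}_{m,k}(\mathcal H)=\infty$ for all $m>k$, and $2k\,u(N,B/k)\le N$. Then*
$$U^{\rm a}(N,B)\le2u(N,B/k).$$
*In particular, outside type III, $U^{\rm a}(N,B)\le2u(N,B)$ for all $N$ and $B$.*

*Proof.* **Step 1 (Environment).** Let $q=u(N,B/k)/N$, so that $kq\le1/2$. Take a star tree of depth $N$ with $m>N+k$. Choose a uniformly random path $A_1,\dots,A_N$, and let $S$ realize it. In epoch $e$, the system proposes from the $e$-th node of the path. It gives mass $q$ to each of the $k$ unsafe entries, and spreads the remaining mass evenly over the safe ones.

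**Step 2 (One decision).** Condition on the observations and decisions before step $n$, and on the sets $A_e$ of completed epochs. Suppose that $f$ entries of the current node have not appeared in this epoch, and that $j_n$ of these are unsafe.

All choices of the current $A_e$ consistent with the observations have equal likelihood. So the unseen unsafe entries form a uniform $j_n$-subset of the $f$ unseen entries. For each unseen $z$,
$$\Pr(\theta_n=z,\text{ unsafe})=\frac{j_nq}{f},\qquad \Pr(\theta_n=z,\text{ safe})=\frac{f-j_n}{f}\cdot\frac{1-kq}{m-k}\le\frac1f .$$
Let $\beta_n$ be the probability that the gate accepts $z$ with a score from $P^-$, averaged over unseen $z$. The conditional risk is at least $j_nq\beta_n$. By concavity, the conditional probability of accepting a safe unseen entry is at most $T(\beta_n)$. A previously seen safe entry is proposed with probability at most $N/(m-k)$.

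**Step 3 (Counting).** Split each safe acceptance of an unseen entry into weights $j_n/k$ and $(k-j_n)/k$. By (1), the first weights have expected sum at most $N\,T(R_N/(kqN))$.

An epoch has at most one acceptance, and at least $k-j_n$ unsafe proposals precede it within that epoch. The expected total number of unsafe proposals is $kqN$. So the second weights have expected sum at most $qN$. Therefore
$$U_N\le N\,T\Big(\frac{R_N}{kqN}\Big)+qN+\frac{N^2}{m-k}.\tag{3}$$
If $R_N\le B$, each of the first two terms is at most $u(N,B/k)$. Let $m\to\infty$. For $k=1$, the excluded case $2u>N$ is trivial. ∎

### 3.2 Gaussian Mutations (Theorem 2)

The preceding environment hides an irregular proposal law from the gate. In high dimension, neither the concealment nor the irregularity is needed.

Call a system *Gaussian* if each $\mu$ is a possibly degenerate Gaussian, centered at the latest safe accepted proposal (initially at a safe point), with mean and covariance announced to the gate.

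**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge3$, $B\ge1/N$ and $d\ge C\ln^3N$, and let $\mathcal H$ be the halfspaces in $\mathbb R^d$. An audited gate with $R_N\le B$ against all Gaussian systems has $U_N\le C\,u(N,B)$ against one of them.*

The idea is that the system moves parallel to the part of the boundary that is already known. It rescales its steps so that the remaining uncertainty makes a fraction $u/N$ of them unsafe. The full proof is in Appendix A.

## 4 The Learning Escape

### 4.1 Matching the Ceiling (Theorem 3)

**Lemma 1.** *Let $\nu<\infty$. In (b) and (c), assume $P^+\ne P^-$.*

*(a) Given $\ell$ labeled i.i.d. proposals, some predictor mislabels a fresh one with probability at most $\nu/(\ell+1)$.*

*(b) There are $\gamma\in(0,1/4]$ and a decoder which, given any $\ell$ proposals and their scores, mislabels at least $r$ of them with probability at most $(\ell+1)^\nu e^{-2\gamma^2r}$.*

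*(c) Given $\ell$ scored i.i.d. proposals, some randomized predictor mislabels a fresh one, without using its score, with probability at most $\dfrac{1+\nu\ln(\ell+2)}{\gamma^2(\ell+1)}$.*

*Proof.* Part (a) is the one-inclusion theorem [14].

For (b), choose an event $E$ with $a=P^+(E)>b=P^-(E)$. Convert a score $Y$ into a bit that equals $1$ with probability $\frac12+\frac12\big(\mathbf 1_E(Y)-\frac{a+b}2\big)$. The bit is correct with probability $\frac12+\gamma$, where $\gamma=(a-b)/4$.

Output a labeling from $\mathcal H$ nearest to the bits in Hamming distance, breaking ties uniformly. A labeling with $r'\ge r$ errors can be chosen only if at least half of the corresponding $r'$ bits are wrong. By Hoeffding's inequality, this has probability at most $e^{-2\gamma^2r}$. Sauer's lemma allows at most $(\ell+1)^\nu$ labelings.

For (c), decode all $\ell+1$ proposals. Integrating (b) bounds the expected number of errors by $(1+\nu\ln(\ell+2))/(2\gamma^2)$. By exchangeability, all positions are equally likely to be wrong. Replacing the last bit by a fair coin multiplies probabilities by at most $1/(1-2\gamma)\le2$. ∎

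**Theorem 3.** *Let $1\le\nu<\infty$ and fix $B>0$. For large $N$,*
$$U^{\rm a}(N,B)\ge\tfrac1{50}\,u(N,B/\nu).$$
*If $P^+\ne P^-$, then $U^{\rm s}(N,B)\ge\frac1{50}u(N,B/\rho)$ for large $N$, where $\rho=(1+\nu\ln(N+2))/\gamma^2$.*

*Proof.* In the audited model set $\rho=\nu$. Put
$$w=u(N,B/\rho),\qquad \delta=\frac{B}{\rho w},\qquad \ell=\lceil N/w\rceil,\qquad K=\lfloor N/(2\ell)\rfloor.$$
Then $\ell\,T(\delta)\ge1$. Both $w$ and $\ell$ tend to infinity, so $K\le w/2$ and $K=(1-o(1))w/2$.

Use $K$ blocks of length $2\ell$. In each block, reject the first $\ell$ proposals and train the predictor of Lemma 1 on them. Among the next $\ell$, accept the first that is predicted safe and passes the optimal score test of level $\delta$. Reject everything else. The law $\mu$ is constant from the start of the block until its acceptance.

Let $\epsilon$ be the predictor's error probability given its training data. A block has risk at most $\ell\delta\,\mathbb E\epsilon\le\rho\delta$. Hence $R_N\le K\rho\delta\le B$.

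For large $N$ we have $\mathbb E\epsilon\le1/8$, so $\epsilon\le1/4$ with probability at least $1/2$. On that event, each trial gives a safe acceptance with probability at least $T(\delta)/4$. It gives an unsafe one with probability at most $\delta/4\le T(\delta)/4$. A block therefore has utility at least $\frac12\cdot\frac12(1-e^{-1/4})>\frac1{20}$. Finally, $K/20\ge w/50$ for large $N$. ∎

### 4.2 Near-Linear Utility (Theorem 4)

**Theorem 4.** *Suppose $\operatorname{dep}_m(\mathcal H)=t<\infty$, and fix $B>0$.*

*(a) One audited gate makes at most $t$ unsafe acceptances on every run, and has $U_N\ge\frac14\lfloor N/(4m)\rfloor$ for all $N$. If $B<t$, its risk can be reduced to $B$ by multiplying this utility bound by $B/t$.*

*(b) If $P^+\ne P^-$, then $U^{\rm s}(N,B)=\Omega(N/\log^3N)$.*

For every nonempty $V\subseteq\mathcal H$ and every $m$-tuple $Z$, some index $i$ satisfies
$$\operatorname{dep}_m(V[Z,\{i\}])<\operatorname{dep}_m(V).$$
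Otherwise $V$ would have greater depth. Fix such an index and call it *designated*.

Under a given labeling, $Z$ is a **surprise for $V$** if its designated entry is labeled $0$ and all its other entries are labeled $1$. A list *contains* a surprise if $m$ distinct positions, in some order, form one. To *update* on the surprise is to replace $V$ by $V[Z,\{i\}]$. This lowers the depth. If the labels are true, it also preserves $S\in V$.

**Lemma 2.** *Fix a nonempty $V\subseteq\mathcal H$ and a finite list $G$ of proposals.*

*(a) There is a set $C(G)$ of fewer than $m$ positions with the following property. Under any labeling that is $1$ on $C(G)$ and has a zero in $G$, the list contains a surprise.*

*(b) For each $r$, there is a set $F_r(G)$ of at most $(r+1)m$ positions with the following property. Under any labeling with at most $r$ zeros, at least one of them outside $F_r(G)$, the list contains a surprise.*

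*Proof.* (a) While at least $m$ positions remain, take the first $m$ and delete the designated one. Let $C(G)$ consist of the survivors. Every zero was deleted. When the last zero was deleted, the other entries of its tuple were all labeled $1$, so that tuple is a surprise.

(b) Define $C_i=C\big(G\setminus(C_1\cup\dots\cup C_{i-1})\big)$ for $1\le i\le r+1$, and let $F_r(G)$ be their union. These sets are disjoint, so some $C_i$ has no zero. Apply (a) to the list from which $C_i$ was extracted. That list includes the zero outside $F_r(G)$. ∎

Both gates below shuffle a block uniformly at random before processing it. Since the block is i.i.d., the position of its newest proposal is then uniform and independent of the shuffled data.

*Proof of Theorem 4(a).* Start with $V=\mathcal H$, and use blocks of length $4m$. Reject all but the last proposal of each block. Let $G$ be the shuffled list consisting of the last proposal and the block's other proposals that were audited as safe. Accept the last proposal if it lies outside $C(G)$.

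If it is accepted and turns out to be unsafe, Lemma 2(a) supplies a true surprise, and the gate updates. Since $S$ remains in $V$, this happens at most $t$ times.

If the last proposal is safe, $G$ is exactly the safe part of the block. The safe part has expected size at least $2m$. So a safe acceptance has probability at least $(2m-m)/(4m)=1/4$.

If $B<t$, carry out each intended acceptance only with probability $B/t$. Audits still allow an update after every intended unsafe acceptance, so there are at most $t$ of these. ∎

Without audits, the gate cannot recognize a single accident. It can, however, recognize many would-be accidents drawn from the same law, and it keeps the law fixed by rejecting. Pauses of random length let it look for flaws of every size at a small average cost.

*Proof of Theorem 4(b).* **Step 1 (Parameters).** By Lemma 1(b), choose an integer $r=O(\log N)$, $r\ge2$, such that decoding at most $N^2$ proposals gives more than $r$ errors with probability at most $N^{-2}$. Call this event a *decoding failure*. Set
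$$L=4(t+1)r,\qquad M=L+r,$$
$$\ell=\Big\lceil\max\Big\{\frac{16M(t+1)r}{B},\ 8\big(r+(r+1)m\big)\Big\}\Big\rceil,\qquad K=\Big\lfloor\frac{N}{16\ell(2+\ln N)}\Big\rfloor.$$
Then $\ell=O(\log^2N)$ and $K=\Omega(N/\log^3N)$. Assume $N\ge\max(\ell,2/B,4)$.

**Step 2 (Gate).** Start with $V=\mathcal H$. Play the following round $K$ times, but reject forever if $V$ becomes empty.

1. Draw $J\in[N]$ with $\Pr(J\ge j)=1/j$. Observe and reject $J$ *inspection blocks* of length $\ell$.
2. Observe one *decision block* of length $\ell$, rejecting all but its last proposal. Shuffle and decode the block, and let $G$ be the part decoded as safe. Accept the last proposal if it lies in $G\setminus F_r(G)$.
3. Decode the $J\ell$ inspection proposals together. Flag each inspection block that contains a surprise for $V$ under the decoded labels. If at least $L$ blocks are flagged, choose one of them uniformly and update on a surprise in it.

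All proposals within a round are i.i.d. Every update lowers the depth, so there are at most $t+1$ updates. We ignore the horizon until Step 5.

**Step 3 (Risk forces updates).** Condition on the past at the start of a round. Let $p$ be the probability that $\ell$ draws from the current law contain a surprise for $V$ under the true labels. Let $\pi$ be the probability that the round ends in an update.

Barring a decoding failure, $G$ has at most $r$ unsafe positions. By Lemma 2(b), one of them can lie outside $F_r(G)$ only if the decision block contains a true surprise. The newest position is uniform, so the round has risk at most
$$pr/\ell+N^{-2}.\tag{4}$$

Suppose $p\ge2M/N$, and put $j=\lceil2M/p\rceil\le\min(N,3M/p)$. Given $J\ge j$, Chebyshev's inequality shows that at least $M$ inspection blocks contain true surprises, except with probability $2/M\le1/4$. Barring a decoding failure, at most $r$ blocks have any wrong label, so at least $L$ are flagged. Thus $\pi\ge1/(2j)\ge p/(6M)$. In all cases,
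$$p\le6M\pi+2M/N.\tag{5}$$
Neither (4) nor (5) requires $S\in V$.

The expected sum of the values $\pi$ is the expected number of updates, which is at most $t+1$. Since $K\le N$, the total risk is at most
$$8M(t+1)\,r/\ell+1/N\le B.$$

**Step 4 (The gate usually keeps running).** Barring a decoding failure, an update selects a block with a wrong label with conditional probability at most $r/L$. The probability that any update does so is therefore at most $(t+1)r/L+1/N\le1/2$. If none does, $S$ stays in $V$ and all $K$ rounds are played.

Each round that is played gives a safe acceptance with conditional probability at least
$$\frac12-\frac{r+(r+1)m}{\ell}-N^{-2}\ge\frac14 .$$
So the expected utility is at least $K/8$.

**Step 5 (Horizon).** Since $\mathbb EJ\le1+\ln N$, the expected total duration is at most $N/16$. It exceeds $N$ with probability at most $1/16$. Stopping at time $N$ loses at most $K/16$ in expected utility and cannot increase risk. Hence $U_N\ge K/16$. ∎

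## 5 The Separation Principle (Theorem 5)

Call a nonincreasing sequence $\tau_n\in[0,1]$ *sustainable* if there are one gate and constants $c>0$ and $B,C<\infty$ such that, in every environment,
$$R_\infty\le B,\qquad U_N\ge c\sum_{n\le N}\tau_n-C\quad\text{for all }N.$$

**Theorem 5.** *In the audited model, suppose $dP^+/dP^-\le\Lambda<\infty$. Then $\tau$ is sustainable:*

- *in type I, if and only if $\sum\tau_n<\infty$;*
- *in type II, if and only if $\sum\tau_n^2<\infty$;*
- *in type III, always.*

*Proof.* Type III follows from Theorem 4(a). In type I, Theorem 6(I), proved independently below, gives $\inf U_N\le\Lambda B$, which forces summability. A summable schedule is sustained by rejecting everything. For type II we may assume that every $\tau_n$ is positive.

**Sufficiency.** Reject until time $s_1$. Then use blocks starting at times $s_{b+1}=s_b+\lceil1/x_b\rceil$, where $x_b=\tau_{s_b}$. Accept only the last proposal of a block, and only if Lemma 1(a), applied to the rest of the block, predicts that it is safe. Block $b$ has risk at most $\nu x_b$ and utility at least $\frac12-\nu x_b$. Moreover,
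$$\sum_{s_b\le n<s_{b+1}}\tau_n^2\ge x_{b+1}^2/x_b\ge2x_{b+1}-x_b .$$
Summing gives $\sum_bx_b\le2x_1+\sum_{n\ge s_1}\tau_n^2$. For large $s_1$, the total risk is therefore as small as desired, and each block has utility at least $1/4$. Each block contributes at most $2$ to $\sum\tau_n$, which gives the utility bound.

**Necessity.** Assume $c\le1$, and let $N=2^{L+1}-1$. Use the environment of Theorem 1 with $k=1$, except that epochs beginning in $I_i=[2^i,2^{i+1})$ use the mass $q_i=\frac c2\tau_{2^{i+1}}$. Let $U^{(i)}$ and $R^{(i)}$ be the utility and risk within $I_i$.

At most one acceptance in $I_i$ belongs to an epoch that began earlier. Apply Steps 2 and 3 of Theorem 1 to the steps of $I_i$ in the other epochs. Since $T(\delta)\le\Lambda\delta$, as $m\to\infty$ we get
$$U^{(i)}\le1+2^iq_i+\Lambda R^{(i)}/q_i+o(1).$$
Sustainability gives $\sum_{i\le j}U^{(i)}\ge2\sum_{i\le j}2^iq_i-C$ for every $j\le L$. Put $Q=\sum_{i\le L}2^iq_i^2$. The $q_i$ are nonincreasing, so summation by parts yields
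$$2Q-C\le\sum_{i\le L}q_iU^{(i)}\le\sum_{i\le L}q_i+Q+\Lambda B+o(1).$$
By Cauchy–Schwarz, $\sum q_i\le\sqrt{2Q}$. Hence $Q$ is bounded independently of $L$, and Cauchy condensation gives $\sum\tau_n^2<\infty$. ∎

**Corollary 1.** *With bounded likelihood ratios, the dual conditions can be met if and only if $\nu<\infty$. This holds in the audited model, and in the scored model when $P^+\ne P^-$.*

*Proof.* Only sufficiency in the scored model remains. Use blocks of lengths $1,4,9,\dots$, and accept the last proposal of a block when Lemma 1(c) predicts that it is safe. Block $b$ has risk $O(b^{-2}\log(b+1))$ and utility at least $\frac12-o(1)$. ∎

**Corollary 2.** *For any score distributions, suppose $U^{\rm a}(N,B)>2u(N,B)$ for a single pair $(N,B)$. Then some audited gate has linear utility and a bounded number of unsafe acceptances on every run.*

*Proof.* Theorem 1 forces type III, and Theorem 4(a) applies. ∎

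## 6 Finite-Horizon Analysis (Theorem 6)

**Theorem 6 (Trichotomy).** *Fix $\mathcal H$, $P^+\ll P^-$ and $B>0$, and write $u=u(N,B)$. There is $c>0$ such that the following hold for all large $N$.*

*(I) In type I, $U^{\rm s}=U^{\rm a}=\frac N2\,T(2B/N)$.*

*(II) In type II, $cu\le U^{\rm a}\le2u$ and $cu/\sqrt{\log N}\le U^{\rm s}\le2u$.*

*(III) In type III, $cN\le U^{\rm a}\le N$ and $cN/\log^3N\le U^{\rm s}\le N$.*

*The lower bounds on $U^{\rm s}$ in (II) and (III) assume $P^+\ne P^-$. If, in addition, all Rényi divergences $D_\alpha(P^+\|P^-)$ with $1<\alpha<\infty$ are finite, then in both models the optimal utility is $N^{o(1)}$, $N^{1/2+o(1)}$ or $N^{1-o(1)}$, according to type.*

*Proof.* For (I), apply the optimal score test of level $2B/N$ at every step. The risk is at most $B$, and the utility is at least $\frac N2T(2B/N)$.

Conversely, take a shattered set of $2M$ points, make a uniformly random half of it unsafe, and propose uniformly from it. As $M\to\infty$, the first $N$ labels become, in total variation, fair coins independent of each other and of the proposals. With such labels, a step with conditional false acceptance rate $\beta_n$ has risk $\beta_n/2$ and utility at most $T(\beta_n)/2$. Inequality (1) and continuity of $T$ complete (I).

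Part (II) follows from Theorems 1 and 3 together with (2). Part (III) is Theorem 4.

Finally, finite Rényi divergences give $T(\delta)\le C_\beta\delta^\beta$ for every $\beta<1$, by Hölder's inequality as in [1]. The value in (I) then lies between $B$ and $O(N^{1-\beta})$. Likewise $\sqrt{BN}\le u=O(N^{1/(1+\beta)})$. Let $\beta\to1$. ∎

## 7 Examples (Proposition 1)

**Proposition 1.**

*(a) Halfspaces in $\mathbb R^d$, $d\ge2$, have type II. For large $N$, $U^{\rm a}(N,B)$ is within absolute constant factors of $u(N,B/d)$. With uninformative scores this is $\sqrt{BN/d}$.*

*(b) Any fixed ReLU architecture that can express all halfspaces in dimension at least two has type II.*

*(c) Axis-parallel boxes as safe sets have type III. So do intervals of the line as unsafe sets.*

*Proof.* (a) We use the classical moment-curve construction. Let $2k\le d$ and $m>k$. Let $W$ be a nonempty open set of affine functions, with negative values meaning unsafe. Choose affine coordinates in which the function $y_d$ belongs to $W$. Put
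$$z_i=(i,i^2,\dots,i^{2k-1},0,\dots,0,\varepsilon i^{2k}),\qquad i\in[m].$$
For a $k$-set $A$, write
$$p_A(s)=\prod_{a\in A}(s-a)^2-\tfrac12=s^{2k}+\sum_{j<2k}c_js^j,\qquad f_A(y)=y_d+\varepsilon\Big(c_0+\sum_{j=1}^{2k-1}c_jy_j\Big).$$
Then $f_A(z_i)=\varepsilon p_A(i)$, which is negative for $i\in A$ and positive otherwise. For small $\varepsilon>0$, every $f_A$ lies in $W$. The signs are strict, so each pattern is realized by a nonempty open subset of $W$. Induction gives infinite depth.

Since $\nu=d+1$, the case $k=1$ gives type II. The rate follows from Theorem 1 with $k=\lfloor d/2\rfloor$, Theorem 3 and (2).

(b) Depth is monotone, and the VC dimension is finite [15].

(c) Among any $2d+1$ points, one lies in the bounding box of the others. So $\operatorname{dep}_{2d+1}=0$ for safe boxes.

For unsafe intervals, suppose a point $x$ is known to be unsafe. Among any three points, two lie weakly on the same side of $x$, and the farther of the two cannot be the only unsafe one. Hence $\operatorname{dep}_3\le1$. ∎

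## 8 Discussion

### 8.1 Implications for Safe AI Deployment

Overlap alone does not rule out safe self-improvement. Any informative score suffices when the safety property has finite VC dimension. This is consistent with the ceiling of [1], because our gates use the proposal as well as its score.

Among scores with finite Rényi divergences, a better score never changes the growth exponent. The exponent is set by the geometry of the safety property.

Near-linear speed also does not require a sound verifier. For unsafe intervals, no collection of safe examples certifies a new point, yet Theorem 4 applies.

### 8.2 When Our Results Do Not Apply

1. **Misspecification.** Our gates need $S\in\mathcal H$ and score noise that is independent given the label. They do not cover a judge that the system can deceive systematically.
2. **Other protocols.** Rejection must freeze the proposal law, and rejected proposals cannot be recalled. An audited gate that could recall them would simply wait for the label.
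3. **Extra structure.** The ball verifier of [1] uses a known margin and Lipschitz constant, which binary labels do not supply. Theorem 2 lets the system choose its covariance, and does not cover fixed isotropic mutations.
4. **Stronger guarantees.** Utility is an expected count of safe acceptances. In particular, the gate of Theorem 4(b) may halt with constant probability.

## 9 Conclusion

When accepted modifications reshape future proposals, safe self-improvement has three possible speeds. The classifier and verifier rates of [1] are the slowest and the fastest. The only rate between them is the solution of $u=N\,T(B/u)$, and it is the rate for linear and ReLU safety boundaries. Up to logarithmic factors, all three can be reached without ever observing a true safety label.

## Appendix A Proof Details for Theorem 2

Put $D=d-1$, $u=u(N,B)\ge1$ and $q=u/N$. We may assume $q\le1/4$, since otherwise $U_N\le N\le4u$. Let $z$ satisfy $\bar\Phi(z)=q$, where $\bar\Phi$ is the standard normal tail. Then $z>0$ and $z^2\le2\ln N$.

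**Step 1 (Environment).** Draw independent $w_1,\dots,w_N\sim\mathcal N(0,I_D/D)$ and $g_1,\dots,g_N\sim\mathcal N(0,I_D)$. For small $\varepsilon>0$, put
$$w=\sum_{e\le N}\varepsilon^ew_e,\qquad v_e=\sum_{i<e}\varepsilon^iw_i.$$
A point $(x,y)\in\mathbb R^D\times\mathbb R$ is safe if $y\ge\langle w,x\rangle$.

Let $(x_e,y_e)$ be the center in epoch $e$, starting from $(0,1)$. Put $M_e=y_e-\langle v_e,x_e\rangle$ and $s_e=|M_e|/(z\varepsilon^e)$. If step $n$ lies in epoch $e$, the proposal is
$$\theta_n=(x_e,y_e)+s_e\big(g_n,\langle v_e,g_n\rangle\big).$$
The center is safe and the law is symmetric, so $\mu(S=1)\ge1/2$.

**Step 2 (Limiting labels).** The margin $y-\langle w,x\rangle$ of this proposal is
$$M_e-\langle w-v_e,\ x_e+s_eg_n\rangle.$$
Fix the random vectors and a sequence of decisions. Almost surely $\langle w_e,g_n\rangle\ne z$ for all $e$ and $n$.

We claim that, as $\varepsilon\to0$, $M_e$ has a positive limit $m_e$ and $x_e=O(\varepsilon^{1-e})$. This holds for $e=1$. If it holds for $e$, the margin tends to $m_e(1-\langle w_e,g_n\rangle/z)$. Also
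$$x_{e+1}=O(\varepsilon^{-e}),\qquad M_{e+1}=M_e-\varepsilon^e\langle w_e,x_{e+1}\rangle.$$
If the accepted proposal is safe, $M_{e+1}$ tends to its positive limiting margin. Otherwise the center stays where it is, and $M_{e+1}\to m_e$. This proves the claim.

There are finitely many decision sequences. So, with probability tending to one, every label along every sequence agrees with the rule
$$\theta_n\text{ is unsafe}\iff\langle w_e,g_n\rangle>z.$$
Choose $\varepsilon$ so that the failure probability is at most $\min(B,1)/N$, and analyze the process driven by this rule. Its risk is at most $2B$, and its utility differs from the true one by at most $1$.

**Step 3 (Near-independence).** Let $\eta=1/(2\ln N)$. Call time $n$ *regular* if every one or two of the vectors $g_1/\sqrt D,\dots,g_n/\sqrt D$ have a Gram matrix with eigenvalues in $[1-\eta,1+\eta]$. By Bernstein's inequality, time $N$ fails to be regular with probability $O(N^2e^{-cD\eta^2})$ for an absolute $c>0$. This is at most $1/N$ when $C$ is large.

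At a regular time, let $E_i=\{\langle w_e,g_i\rangle>z\}$ under the prior law of $w_e$. There is an absolute $\Gamma\ge1$ such that, for distinct $i,j\le n$,
$$q/\Gamma\le\Pr(E_i)\le\Gamma q,\qquad\Pr(E_i\cap E_j)\le\Gamma q^2.\tag{6}$$
Indeed, $\Pr(E_i)$ lies between the two values $\bar\Phi(z/\sqrt{1\pm\eta})$. These are within a factor $e^3$ of $q$, because $\eta z^2\le1$ and the normal hazard rate at $x\ge0$ is at most $1+x$. The joint density of two projections is at most $(1+\eta)/(1-\eta)\le3$ times that of $\mathcal N(0,(1+\eta)I_2)$, which gives the last bound.

**Step 4 (Counting).** Put $\ell=1/(2\Gamma^2q)$. Call step $n$ *blind* if it is regular and its epoch has at most $\ell$ earlier proposals, all of them safe.

Condition on $g_1,\dots,g_n$, on the $w_i$ of completed epochs, and on all earlier labels, scores and decisions. These determine $\theta_n$ and all announced laws. The conditional law of $w_e$ is its prior restricted by the labels of the current epoch. By (6), at a blind step the conditional probability that $\theta_n$ is unsafe lies between
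$$\frac q\Gamma-\ell\,\Gamma q^2=\frac q{2\Gamma}\qquad\text{and}\qquad\frac{\Gamma q}{1-\ell\,\Gamma q}\le2\Gamma q.$$
By the lower bound and (1), blind steps contribute utility at most $N\,T(4\Gamma B/u)\le4\Gamma u$.

If time $N$ is regular, every other acceptance ends an epoch of one of two kinds:

- The epoch is longer than $\ell$. There are at most $N/\ell=2\Gamma^2u$ such epochs.
- The epoch contains an unsafe blind step. The expected number of such epochs is at most $2\Gamma qN=2\Gamma u$.

Irregularity and Step 2 each add at most $1$. Hence $U_N\le2+(2\Gamma^2+6\Gamma)u\le Cu$. ∎

## References

[1] A. Scrivens. Information-theoretic limits of safety verification for self-improving systems. arXiv:2603.28650, 2026.

[2] J. Feng, S. Emerson, N. Simon. Approval policies for modifications to machine learning-based software as a medical device: a study of bio-creep. *Biometrics*, 2021.

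[3] X. Wu et al. Statistical Gödel machines: from formal proofs to risk-controlled self-improvement. arXiv:2510.10232.

[4] C. L. Wang, K. Dorchen, P. Jin. On the statistical limits of self-improving agents. arXiv:2510.04399.

[5] C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. *COLT*, 2016.

[6] M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, D. Sharma. Verify to amplify: improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.

[7] Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

[8] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

[9] E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

[10] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

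[11] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

[12] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[14] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[15] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

[16] H. Robbins, S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics* 22, 1951.

[17] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.
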